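# THE ROBBINS–MONRO PROPERTY IN STOCHASTIC APPROXIMATION FOR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Responses are drawn from distributions $F_x$, and one seeks the $x$ at which a location functional $\phi(F_x)$ equals $\alpha$. We ask when the $\phi$-process of Hanson and Russo finds this point under the Robbins–Monro sign condition alone, with no slope bound and no stochastic ordering of the $F_x$. Our functionals are monotone and locally Lipschitz, our families are smooth with positive densities, and our designs are bounded. The process converges almost surely if $\phi$ is quasi-convex or quasi-concave in mixtures, or is defined by a monotone equation of degree two. This covers expected shortfall and the Hodges–Lehmann functional. It fails to converge, for some family, if $\phi$ crosses a level three times along a segment of mixtures. For $L$-functionals whose weights have a bounded density near 0 and 1, the classification is complete: convergence holds for every family exactly when $\phi$ is a single quantile or has a monotone weight function. Thus trimmed means can fail, although every such $L$-functional succeeds when the errors are i.i.d.

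*AMS subject classification.* 62L20.
*Key words and phrases.* Stochastic approximation, location parameter, mixtures, $L$-functional.

## 1. Introduction.

Let $I$ be a closed interval, possibly the whole line. An observation taken at $x\in I$ has distribution $F_x$. Given a location functional $\phi$ and a number $\alpha$, we want the root $x_0$ of $\theta(x)=\alpha$, where $\theta(x)=\phi(F_x)$.

Hanson and Russo (1986) proposed the following procedure. Fix $R>0$ and an initial design $x_1,\ldots,x_{n_0}$ in $I$. Let $y_k$ be the response at $x_k$. For $n\ge n_0$:

(1.1) Form the empirical distribution $\hat F_n$ of the numbers $y_k-R(x_k-x_n)$, $k\le n$.

(1.2) Take the next observation at
$$x_{n+1}=\pi\big(x_n-[\phi(\hat F_n)-\alpha]/R\big),$$
where $\pi$ is the projection onto $I$.

This is the $\phi$-process. For the mean and $I=\mathbb R$ it is the process of Robbins and Monro (1951). For a quantile it is the process of Hanson and Russo (1981).

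Much of the appeal of the Robbins–Monro process lies in how little it needs. Apart from conditions on growth and moments, a continuous $\theta$ has only to satisfy the sign condition

$$(x-x_0)(\theta(x)-\alpha)>0\quad\text{for }x\ne x_0 \tag{1.3}$$

(Blum (1954)). The three theorems of Hanson and Russo (1986) need much more. In each, the $F_x$ are translates of one distribution or are stochastically ordered, and certain slopes are bounded by a number less than $2R$. Those authors thought the slope conditions unnecessary. They also raised the possibility that no simple set of conditions covers a general $\phi$, and they noted that the mean and the quantile had required entirely different proofs.

We determine, for large classes of functionals, whether (1.3) is enough. For smooth families and bounded designs, the answer depends on how $\phi$ behaves along a segment of mixtures $(1-\lambda)G_0+\lambda G_1$. Means and quantiles cross each level at most once on such a segment. We show that three crossings always allow the process to fail. We also show that it converges for two broad classes with at most two crossings. For $L$-functionals the two results together give a necessary and sufficient condition.

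The closest earlier condition is (4.12a) of Hanson and Russo (1986), which asks that the value of a mixture lie between the values of its components. They used it together with a slope bound, and it is very restrictive (see Leurgans (1981)). In our setting either of its two inequalities suffices, with no slope bound. Wang and Wu (2022) identified the $L$-functionals satisfying one of these inequalities. We need, and prove, the further fact that all the others cross some level three times. Jiang, Heidergott, Hu and Peng (2025) optimize $L$-functionals by different recursions, which use likelihood ratio gradients. Liang, Mohammadi and Zhang (2026) use crossing conditions to study fictitious play with nonlinear functionals in games where one player has two actions. Our passage to a deterministic limit is the usual differential equation method (see Benaïm (1999)).

Section 2 gives the definitions. Section 3 proves convergence, and Section 4 constructs the families for which convergence fails. Section 5 treats $L$-functionals and safety constraints. Section 6 says what remains open.

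## 2. The setting.

We identify a distribution with its distribution function. Let $\mathcal F$ be the class of distributions with finite mean, and $\mathcal F_+$ the subclass with positive continuous densities. Put
$$\|F-G\|=\sup_y|F(y)-G(y)|+\int|F(y)-G(y)|\,dy .$$
Call a functional $\phi$ on $\mathcal F$ *regular* if it satisfies the following two conditions.

(2.1) If $X\sim F$, $Y\sim G$ and $X$ is stochastically at least $Y+c$, then $\phi(F)\ge\phi(G)+c$.

(2.2) Let $\mathcal C\subset\mathcal F_+$ be compact and convex, with a common positive continuous lower bound for its densities. Then there is an $L$ such that $|\phi(F)-\phi(G)|\le L\|F-G\|$ whenever $F\in\mathcal C$, $G\in\mathcal F$ and $\|F-G\|\le1/L$.

Condition (2.1) is Hanson and Russo's, and it implies translation equivariance. Subdividing segments shows that $\phi$ is $L$-Lipschitz on all of $\mathcal C$.

The mean is regular. So is a quantile, because near that quantile the densities in $\mathcal C$ are bounded away from zero. The same argument applies to the Hodges–Lehmann functional, which is the median of $(Y+Y')/2$ for independent $Y,Y'\sim F$. Finite maxima and minima of regular functionals are regular.

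Call a family $\{F_x:x\in I\}\subset\mathcal F_+$ *smooth* if its density is jointly continuous in $(x,y)$ and the map $(x,c)\mapsto F_x(\cdot-c)$ is twice continuously differentiable for $\|\cdot\|$. An example is a normal or logistic family whose location and scale are $C^2$ functions of $x$.

DEFINITION. A regular $\phi$ has the *Robbins–Monro property* if, for every $R$, $\alpha$, $I$, every initial design, and every smooth family satisfying (1.3) with $x_0\in I$, we have $x_n\to x_0$ a.s. on the event that $\{x_n\}$ is bounded.

When $I$ is bounded, this is simply almost sure convergence.

For $G_0,G_1\in\mathcal F_+$ write $G_\lambda=(1-\lambda)G_0+\lambda G_1$. We use three notions.

(2.3) $\phi$ is *quasi-convex* if always $\phi(G_\lambda)\le\max\{\phi(G_0),\phi(G_1)\}$. It is *quasi-concave* if always $\phi(G_\lambda)\ge\min\{\phi(G_0),\phi(G_1)\}$.

(2.4) $\phi$ is *of degree two* if, for all $F\in\mathcal F_+$ and all $c$,
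$$\iint\psi(y-c,y'-c)\,dF(y)\,dF(y')\quad\text{has the sign of }\phi(F)-c .$$
Here $\psi$ is symmetric and measurable, $|\psi(y,y')|\le C(1+|y|+|y'|)$, and $\psi(y+t,y'+t)$ is nondecreasing in $t$.

(2.5) $\phi$ *has a zigzag* if, for some $G_0,G_1$ and $c$, the function $\phi(G_\lambda)-c$ strictly alternates in sign at four points of $[0,1]$.

A change of variables simplifies the process. Let $s_k=x_k-(y_k-\alpha)/R$, and let $\mu_n$ be the empirical distribution of $s_1,\ldots,s_n$. Let $K_x$ be the distribution of $s_k$ when $x_k=x$. For $S\sim G$ put $T(G)=-R^{-1}\phi(\text{law of }-RS)$. Equivariance gives

$$x_{n+1}=\pi(T(\mu_n)),\qquad T(K_x)=x-(\theta(x)-\alpha)/R. \tag{2.6}$$

The functional $T$ inherits (2.1), (2.2), (2.4) and (2.5) from $\phi$, while the two properties in (2.3) are interchanged. The family $\{K_x\}$ is smooth exactly when $\{F_x\}$ is.

LEMMA 2.1. Let $\{K_x\}$ be smooth on a compact interval $I$, and put $\bar K_n=n^{-1}\sum_{k\le n}K_{x_k}$. For each $\varepsilon>0$ there is an $N$ such that, under every rule that chooses $x_k\in I$ from the past,
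$$P\{\|\mu_n-\bar K_n\|\le\varepsilon\text{ for all }n\ge N\}\ge1-\varepsilon .$$

*Proof.* For fixed $y$, $n(\mu_n(y)-\bar K_n(y))$ is a martingale with increments bounded by 1. Azuma's inequality therefore gives the assertion at $y$, uniformly over rules. The $K_x$ are tight and equicontinuous, so a finite grid and monotonicity extend it to the supremum over $y$.

It remains to control the tails of the integral. Write $s_k=K_{x_k}^{-1}(u_k)$ with independent uniform $u_k$, and let $D(u)=\sup_x|K_x^{-1}(u)|$. For fixed $x'\in I$,
$$\sup_x|K_x(y)-K_{x'}(y)|\le\int_I|\partial_xK_x(y)|\,dx,$$
and the right side is integrable in $y$. Hence $ED(u_1)<\infty$. Moreover
$$\int_{|y|>M}|\mu_n-\bar K_n|\,dy\le\frac1n\sum_{k\le n}(D(u_k)-M)^++E(D(u_1)-M)^+ .$$
Take $M$ large and apply the strong law. ∎

## 3. Convergence.

THEOREM 3.1. A regular functional has the Robbins–Monro property if

(a) it is quasi-convex or quasi-concave, or

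(b) it is of degree two.

*Example 3.1.* Means and quantiles fall under both parts, so one proof now serves for both. Expected shortfall, $(1-p)^{-1}\int_p^1F^{-1}(u)\,du$, is concave in mixtures and falls under (a). So does the maximum of two shifted quantiles, which is the dose-finding functional in Example 2.1 of Hanson and Russo (1986).

*Example 3.2.* The Hodges–Lehmann functional falls under (b), with $\psi(y,y')=\operatorname{sign}(y+y')$. It does not fall under (a). Being odd, it would then have both properties in (2.3), and mixing two distributions with the same value $c$ would preserve that value. This fails if the first has median different from $c$ and the second is symmetric about $c$ and concentrated near it.

We may assume that $I$ is compact. Indeed, for large $M$, on the event $\sup|x_n|\le M$ the process coincides with the one run on $I\cap[-M,M]$ from the same uniform variables.

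For a probability measure $P$ on $I$, put
$$K_P=\int K_x\,P(dx),\qquad \Psi(P)=\pi(T(K_P)).$$
The $K_P$ form a set $\mathcal C$ as in (2.2). Let $W$ be the Kantorovich distance. Smoothness and Taylor's formula give a constant $C$ such that

$$|\Psi(P)-\Psi(P')|\le C\,W(P,P'), \tag{3.1}$$

$$|\Psi(P)-\Psi(\delta_m)|\le C\,V, \tag{3.2}$$

where $m$ and $V$ are the mean and variance of $P$. By (1.3) and (2.6), $\vartheta(x)=x-\Psi(\delta_x)$ has the sign of $x-x_0$.

A *path* is a continuous $\xi:\mathbb R\to I$ such that

$$\xi(t)=\Psi(P_t),\qquad P_t=\int_{-\infty}^te^{s-t}\delta_{\xi(s)}\,ds. \tag{3.3}$$

By (3.1), paths have a common Lipschitz constant. They form a set that is invariant under time shifts and compact under locally uniform convergence. The only constant path is $x_0$.

A *minimal set* is a nonempty closed invariant set of paths with no proper subset of the same kind. Every nonempty closed invariant set contains one. A minimal set is the forward limit set of each of its members.

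LEMMA 3.1. If every minimal set contains a constant path, then $x_n\to x_0$ a.s.

*Proof.* We first show that every path $\xi$ is constant. Its backward limit set contains a minimal set, and hence the path $x_0$. So $P_{t_j}\to\delta_{x_0}$ for some $t_j\to-\infty$.

The mean and variance of $P_t$ satisfy $m'=\xi-m$ and $V'=(m')^2-V$. By (3.2), $m'=-\vartheta(m)+e$ with $|e|\le CV$. Put
$$\mathcal L=\int_{x_0}^m\vartheta(x)\,dx+\tfrac12V\ \ge\ \tfrac12V .$$
Then
$$\mathcal L'=em'-\tfrac12(m')^2-\tfrac12V\le\tfrac12(C^2V^2-V).$$
Once $\mathcal L<1/(2C^2)$, therefore, it never increases. Since $\mathcal L(t_j)\to0$, we get $\mathcal L\equiv0$ and $\xi\equiv x_0$.

Now put $\zeta(t)=x_{\lceil e^t\rceil}$, and define $P_t$ from $\zeta$ by the second formula in (3.3). Then $P_{\log n}$ is the empirical distribution of $x_1,\ldots,x_n$. By Lemma 2.1, (2.2) and (2.6),
$$\zeta(t)-\Psi(P_t)\to0\quad\text{a.s.}$$
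The function $t\mapsto\Psi(P_t)$ is Lipschitz. Hence every sequence of shifts $\zeta(t_j+\cdot)$ with $t_j\to\infty$ has a locally uniformly convergent subsequence. By dominated convergence the limit is a path, so it equals $x_0$. ∎

*Proof of Theorem 3.1(a).* Suppose $T$ is quasi-concave, so that $\Psi$ is too. The other case is symmetric. We claim that no path has times $t_1<t_2<t_3$ with $\xi(t_2)<\min\{\xi(t_1),\xi(t_3)\}$.

Suppose one does. Let $a$ be the minimum of $\xi$ on $[t_1,t_3]$. Let $[\sigma_0,\tau_0]\subset(t_1,t_3)$ be a maximal interval, possibly a point, on which $\xi=a$. For small $\delta>0$, let $\sigma$ be the last time before $\sigma_0$, and $\tau$ the first time after $\tau_0$, at which $\xi=a+\delta$. By maximality, $\sigma\to\sigma_0$ and $\tau\to\tau_0$ as $\delta\to0$. Therefore
$$\int_\sigma^\tau(\xi-a)\,ds\le\delta[(\sigma_0-\sigma)+(\tau-\tau_0)]=o(\delta).$$

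Put $\tilde P_t=e^{\sigma-t}P_\sigma+(1-e^{\sigma-t})\delta_a$. Then $W(P_t,\tilde P_t)=o(\delta)$ on $[\sigma,\tau]$, and (3.1) gives
$$\Psi(\tilde P_\sigma)=a+\delta,\qquad\Psi(\tilde P_{\sigma_0})=a+o(\delta),\qquad\Psi(\tilde P_\tau)=a+\delta+o(\delta).$$
But $\tilde P_{\sigma_0}$ is a mixture of $\tilde P_\sigma$ and $\tilde P_\tau$. This contradicts quasi-concavity and proves the claim.

Every path is thus monotone for large $t$, and its forward limit set is a constant path. Lemma 3.1 applies. ∎

For part (b) we show that a path cannot contain both a hump and a trough spanning the same range. Given a path, put $z(t)=T(K_{P_t})$, so that $\xi=\pi(z)$.

LEMMA 3.2. Let $T$ be of degree two. There are no compact time intervals $J_1,J_2$ such that

(i) $z\le\min_{J_2}z$ at both ends of $J_1$;

(ii) $z\ge\max_{J_1}z$ at both ends of $J_2$; and

(iii) $\max_{J_1}z>\min_{J_2}z$.

*Proof.* Let $\psi$ be the kernel of $T$. For real $c,x,x'$ put
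$$k_c(x,x')=\iint\psi(s-c,s'-c)\,dK_{\pi(x)}(s)\,dK_{\pi(x')}(s').$$
This is symmetric in $(x,x')$. It is jointly continuous by Scheffé's lemma, applied to the densities multiplied by $1+|s|$.

It is also strictly decreasing in $c$. For if equality held at $c<c'$, the two ordered integrands would agree almost everywhere. That contradicts (2.4) for a distribution with $T=c$.

Write $Q_c(M,M')=\iint k_c\,dM\,dM'$ and $M_t=\int_{-\infty}^te^s\delta_{z(s)}\,ds$. By (2.4), $Q_c(M_t,M_t)$ has the sign of $z(t)-c$. Its derivative in $t$ is $2e^tQ_c(\delta_{z(t)},M_t)$.

Suppose $J_1,J_2$ exist, and put
$$A=\int_{J_1}e^s\delta_{z(s)}\,ds,\qquad B=\int_{J_2}e^s\delta_{z(s)}\,ds .$$
Fix $c\in z(J_2)$. By (i), the set $\{t\in J_1:z(t)>c\}$ is a countable disjoint union of intervals $(\sigma,\tau)$ with $z(\sigma)=z(\tau)=c$. On each of them, $Q_c(M_t,M_t)$ vanishes at the ends and is positive between. Hence
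$$Q_c(\delta_c,M_\sigma)\ge0\ge Q_c(\delta_c,M_\tau).$$
Subtracting and summing over the intervals gives

$$\int_{x>c}k_c(c,x)\,A(dx)\le0. \tag{3.4}$$

The same argument, with (ii) and the set $\{t\in J_2:z(t)<x\}$, shows that for $x\in z(J_1)$

$$\int_{c<x}k_x(c,x)\,B(dc)\ge0. \tag{3.5}$$

Integrate (3.4) against $B$ and (3.5) against $A$, and subtract. This gives
$$\iint_{c<x}[k_c(c,x)-k_x(c,x)]\,A(dx)\,B(dc)\le0 .$$
The integrand is positive, and by (iii) the region has positive measure. This is a contradiction. ∎

*Proof of Theorem 3.1(b).* Take a minimal set, and let $a$ and $b$ be the least and greatest values of $z(0)$ on it. Every member satisfies $a\le z\le b$, with $\liminf z=a$ and $\limsup z=b$ as $t\to\infty$. Suppose $a<b$, and choose a member with $z(t_0)=b$.

We claim that $z$ takes the value $a$ after $t_0$. Suppose not. Since $z$ oscillates, we can choose $t_0<t_1<t_2$ such that $t_1$ minimizes $z$ on $[t_0,t_2]$ and $z(t_1)<z(t_2)$. As $z(t_1)>a$, there is a first time $t_4>t_2$ with $z(t_4)=z(t_1)$. Let $t_3$ maximize $z$ on $[t_1,t_4]$. Then $J_1=[t_1,t_4]$ and $J_2=[t_0,t_3]$ contradict Lemma 3.2. (This pairing of a peak with a valley is borrowed from rainflow counting; see Rychlik (1987).)

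By symmetry, $z$ takes the value $b$ after any time at which it equals $a$. So there are four increasing times at which $z$ equals $b,a,b,a$. Let $J_2$ run from the first to the third, and $J_1$ from the second to the fourth. This again contradicts Lemma 3.2.

Thus $a=b$, and Lemma 3.1 applies. ∎

## 4. Failure of convergence.

THEOREM 4.1. Suppose $\phi$ is regular and has a zigzag. For every $R>0$ and $\alpha$ there is a smooth family on $I=\mathbb R$, satisfying (1.3), for which the $\phi$-process is a.s. bounded and the following hold.

(a) For each $\varepsilon>0$ there is an initial design from which the process fails to converge with probability at least $1-\varepsilon$.

(b) From every initial design, the process fails to converge with positive probability.

The idea is to move the data back and forth along the zigzag. Its peak throws the design above the root, and its valley throws the design below. Between throws, a staircase of small steps carries the data to the starting point of the next throw.

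*Normalization.* Take a zigzag $G_\lambda$ for $T$. By (2.2) it survives convolution with a logistic distribution of small scale, so we assume that $G_0$ and $G_1$ are such convolutions. Put $f(\lambda)=T(G_\lambda)$, which is a Lipschitz function. Reversing the segment if necessary, assume the sign pattern is $-,+,-,+$.

For almost every level, $f$ has a nonzero derivative at every point where it attains that level. Choose such a level close to the given one, and translate $G_0,G_1$ so that it becomes 0. There are then consecutive zeros $p<q<r$ of $f$ in $(0,1)$ and a $\gamma>0$ such that, for $0\le a\le1$,

$$f(p+a(q-p))\ge\gamma a(1-a),\qquad f(r-a(r-q))\le-\gamma a(1-a). \tag{4.1}$$

Let $G_{\lambda,c}$ be $G_\lambda$ translated by $c$. The mixtures of the $G_{\lambda,c}$ with $|c|\le2+\max|f|$ form a set $\mathcal C$ as in (2.2), with constant $L$. The map $(\lambda,c)\mapsto G_{\lambda,c}$ is $C^2$ and affine in $\lambda$. Hence there is a $C$ such that

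$$\big|T\big((1-a)G_{\lambda,c}+aG_{\lambda',c'}\big)-f(\lambda_a)-c_a\big|\le Ca(1-a)\,|c-c'|\,(|\lambda-\lambda'|+|c-c'|), \tag{4.2}$$

where $(\lambda_a,c_a)=(1-a)(\lambda,c)+a(\lambda',c')$. Fix $\eta\in(0,1]$ with $(3+12C)\eta\le\gamma/8$.

LEMMA 4.1. There are points $q=\lambda_0<\cdots<\lambda_N=r$, levels $2\eta=b_0>\cdots>b_N=\eta$, and a $\kappa>0$ such that the distributions $H_j=G_{\lambda_j,\,b_j-f(\lambda_j)}$ satisfy

$$b_{j+1}+\kappa(1-a)\le T\big((1-a)H_j+aH_{j+1}\big)\le b_j-\kappa a \tag{4.3}$$

for $j<N$ and $0\le a\le1$.

*Proof.* Let $\omega_h(\lambda)$ be the oscillation of the quotients $(f(\lambda+u)-f(\lambda))/u$ over $0<|u|\le h$. These functions are uniformly bounded, and they tend to 0 almost everywhere as $h\to0$.

Averaging over translates gives a grid of spacing $h$ on which the sum of $h\omega_h$ over $(q,r)$ is at most $\int_q^r\omega_h$. Let the $\lambda_j$ be its points in $(q,r)$, together with $q$ and $r$. Put
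$$h_j=\lambda_{j+1}-\lambda_j,\qquad d_j=h_j[\omega_h(\lambda_j)+\omega_h(\lambda_{j+1})].$$
At the point $\lambda_j+ah_j$, $f$ differs from its linear interpolant by at most $d_j\min\{a,1-a\}$. Also $\sum d_j\to0$ as $h\to0$.

Take $h$ so small that $\sum d_j\le\eta/2$. Define the levels by $b_j-b_{j+1}=d_j+\beta h_j$, where $\beta=(\eta-\sum d_j)/(r-q)$. Successive shifts $b_j-f(\lambda_j)$ then differ by $O(h_j)$. By (4.2), the middle term of (4.3) differs from $(1-a)b_j+ab_{j+1}$ by at most
$$(d_j+C'h_j^2)\min\{a,1-a\},$$
where $C'$ does not depend on $h$. Since $\beta\ge\eta/(2(r-q))$, for small $h$ we obtain (4.3) with $\kappa=\frac12\beta\min h_j$. ∎

Note that $T(H_j)=b_j$, $H_0=G_{q,2\eta}$ and $H_N=G_{r,\eta}$. All the shifts are positive, since $f\le0$ on $[q,r]$.

The mirror image of this construction gives distributions $H'_0=G_{q,-2\eta},\ldots,H'_{N'}=G_{p,-\eta}$. Their parameters $\lambda$ decrease from $q$ to $p$, their shifts are negative, and their levels increase from $-2\eta$ to $-\eta$. We may use the same $\kappa$ for both. Call the $H_j$ and $H'_j$ the *nodes*.

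*A limiting family.* Let $w=\kappa/4$. By (4.3), $b_j-b_{j+1}\ge4w$. Define $K^0_x$ for $x\ge0$ as follows.

(4.4) $K^0_0=G_q$; $\;K^0_x=H_{j+1}$ on $[b_{j+1},b_j-w]$; and $K^0_x=H_0$ on $[b_0,\infty)$. On $[0,\eta]$ and on each $[b_j-w,b_j]$, $K_x^0$ is the linearly interpolated mixture of its values at the two ends.

For $x\le0$ use the mirror image. Then

$$T(K^0_x)\le x\ \text{ for }x\ge0,\qquad T(K^0_x)\ge x\ \text{ for }x\le0. \tag{4.5}$$

On $[\eta,\infty)$ this follows from (4.3). At $x=(1-a)\eta$, (4.1) and (4.2) give $T(K_x^0)\le x-(\gamma-2C\eta)a(1-a)\le x$. The negative side is symmetric.

Let $\mathcal C_0$ be the convex hull of $G_q$ and the nodes. The equation

$$\frac{d\nu}{dt}=K^0_{T(\nu)}-\nu \tag{4.6}$$

has a Lipschitz right side, and its solutions remain in the compact set $\mathcal C_0$. Fix $\rho>0$ with $L\rho<\min\{w,\gamma/8,\eta/4\}$.

LEMMA 4.2. Every solution of (4.6) that starts within $\rho$ of a node converges to a node.

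*Proof.* By symmetry, suppose it starts near $H_j$. Put $x(t)=T(\nu_t)$ and
$$\tilde\nu_t=e^{-t}H_j+\int_0^te^{s-t}K^0_{x(s)}\,ds .$$
Then $\|\nu_t-\tilde\nu_t\|\le\rho e^{-t}$, so that $|x(t)-T(\tilde\nu_t)|\le\epsilon_t$, where $\epsilon_t=L\rho e^{-t}$.

*Case $j<N$.* As long as $b_{j+1}\le x\le b_j+w$, we have $\tilde\nu_t=(1-a)H_j+aH_{j+1}$, where
$$a'=A(x)-a,\qquad a(0)=0,\qquad A(x)=\min\{1,(b_j-x)^+/w\}.$$
Since $1-a\ge e^{-t}$, (4.3) gives
$$b_{j+1}+(\kappa-L\rho)e^{-t}\le x(t)\le b_j-\kappa a+\epsilon_t .$$
So $x(t)$ never leaves $(b_{j+1},b_j+w)$.

If $\kappa a\le2\epsilon_t$ for all $t$, then $\nu_t\to H_j$. If $\kappa a>2\epsilon_t$ at some time, then $A(x)\ge\min\{1,2a\}$, and so $a'\ge\min\{1-a,a\}$. The inequality $\kappa a>2\epsilon_t$ then persists, and $\nu_t\to H_{j+1}$.

*Case $j=N$.* Each $K^0_x$ is a mixture of distributions $G_{\lambda,c}$. Let $\Lambda(x)$ be the corresponding average of $\lambda$, and put
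$$A(x)=\frac{r-\Lambda(x)}{r-q}.$$
Then $A(x)=(\eta-x)^+/\eta$ on $[0,\eta+w]$, and $A(x)\ge1$ for $x\le0$. Again let $a'=A(x)-a$ with $a(0)=0$.

For $x\le\eta+w$, all the shifts in $K_x^0$ are at most $\eta$. As long as $x\le\eta+w$, therefore, $\tilde\nu_t$ is stochastically at most $G_{r-a(r-q),\,\eta}$. While $a\le\frac12$, (2.1) and (4.1) give
$$x(t)\le\eta-\gamma a/2+\epsilon_t ,$$
which keeps $x(t)$ below $\eta+w$.

Suppose $\gamma a\le4\epsilon_t$ for all $t$. Then $a<\frac12$ throughout and $a\to0$. On $(-\infty,\eta+w]$, $\|K^0_x-H_N\|$ is at most a constant times $A(x)$. Hence $\|\tilde\nu_t-H_N\|=O(a)$, and $\nu_t\to H_N$.

Otherwise $\gamma a>4\epsilon_t$ at some time before $a$ reaches $\frac12$. Then $x\le\eta-\gamma a/4$, and since $\eta\le\gamma/8$ we get $A(x)\ge2a$. Thus $a'\ge a$, the inequality persists, and $a$ reaches $\frac12$ at a finite time $t_1$.

For $t\ge t_1$ put $u=e^{t_1-t}$. If $x\le-2\eta$ on $[t_1,t)$, then $\tilde\nu_t$ is stochastically at most
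$$u\,G_{(q+r)/2,\,\eta}+(1-u)\,G_{q,-2\eta}.$$
By (2.1), (4.1) and (4.2),
$$x(t)\le-2\eta-u\,[\gamma/4-(3+12C)\eta-L\rho]<-2\eta .$$
This includes $t=t_1$. So $x(t)<-2\eta$ for all $t\ge t_1$, and $\nu_t\to H'_0$. ∎

*Proof of Theorem 4.1.* Let $U$ be the compact set of points of $\mathcal C_0$ within $\rho$ of a node. By Lemma 4.2, continuity in the initial point, and compactness, there is a $\tau$ with the following property.

(4.7) Every solution of (4.6) starting in $U$ is within $\rho/2$ of a node at some time in $[1,\tau]$.

Given $\delta>0$, we next construct a smooth family satisfying (1.3) with $\sup_x\|K_x-K_x^0\|\le\delta$. Mollify $K^0_x$ in $x$, with a compactly supported kernel, to obtain $K^1_x$ within a small distance $\delta_1$ of it. The function $\vartheta_1(x)=x-T(K^1_x)$ is Lipschitz. By (4.5), it is at least $-L\delta_1$ for $x\ge0$ and at most $L\delta_1$ for $x\le0$.

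Choose a smooth, odd, nondecreasing $\chi$ equal to $2L\delta_1$ on $[\eta/4,\infty)$. Require that, wherever $|\chi|\le L\delta_1$, its slope exceed the Lipschitz constant of $\vartheta_1$. Let $K_x$ be $K^1_x$ translated by $-\chi(x)$. Then
$$x-T(K_x)=\vartheta_1(x)+\chi(x).$$
This is positive where $\chi>L\delta_1$, negative where $\chi<-L\delta_1$, and strictly increasing between. So (1.3) holds, with $|x_0|<\eta/4$. For small $\delta_1$, $K_x$ is within $\delta$ of $K_x^0$.

Let $F_x$ be the law of $\alpha+R(x-S)$, where $S\sim K_x$. This family is smooth. Since $K_x$ is constant on each side of a compact interval, Lemma 2.1 applies. Together with (2.2), it shows that $x_n$ is a.s. bounded.

Take all $n_0$ initial observations at $x=\eta$. For large $n_0$, the event that $\|\mu_n-\bar K_n\|\le\delta$ for all $n\ge n_0$ has probability at least $1-\varepsilon$. We work on this event. Put $\nu_n=n^{-1}\sum_{k\le n}K^0_{x_k}$, so that $\nu_{n_0}=H_N\in U$. For small $\delta$, (2.2) gives $|x_{n+1}-T(\nu_n)|\le2L\delta$. Consequently
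$$\nu_{n+1}-\nu_n=\frac1{n+1}\big(K^0_{T(\nu_n)}-\nu_n+e_n\big),\qquad\|e_n\|\le C''\delta,$$
where $C''$ depends only on $K^0$ and $L$.

This is Euler's scheme for (4.6), with errors $O(\delta)$. By Gronwall's inequality, over a time span $\tau+1$ it stays within $O(\delta+1/n_0)$ of the solution with the same starting point. Choose $\delta$ small, independently of $\varepsilon$, and then $n_0$ large. By (4.7), every visit of $\nu_n$ to $U$ is followed by another. At each visit
$$|x_{n+1}|\ge\eta-L\rho-2L\delta\ge\eta/2 .$$
So $x_n$ does not converge to $x_0$. Nor can it converge to another point $c$, for then $\mu_n\to K_c$ and $c=T(K_c)$. This proves (a).

For (b), take $n_0$ in (a) larger than the size of the given design. Under either design, $(s_1,\ldots,s_{n_0})$ has a positive density on $\mathbb R^{n_0}$. By (2.6), the conditional law of the future given this vector is the same for both. Hence (b) follows from (a). ∎

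## 5. $L$-functionals and safety constraints.

Let $g$ be a probability measure on $(0,1)$ that has a bounded density near 0 and near 1. We also write $g$ for its distribution function. The associated $L$-functional is

$$\phi_g(F)=\int_0^1F^{-1}(u)\,g(du)=\int\big[I_{(0,\infty)}(y)-g(F(y))\big]\,dy. \tag{5.1}$$

It is regular. The contribution from near 0 and 1 is Lipschitz for $\int|F-G|$, and the rest is an average of quantiles whose levels lie in a compact subset of $(0,1)$.

THEOREM 5.1. The functional $\phi_g$ has the Robbins–Monro property if and only if $g$ is a point mass or has a monotone density.

THEOREM 5.2. Let $\phi_g$ be any functional of the form (5.1). Suppose the family is smooth, satisfies (1.3), and consists of translates of one distribution. Then $x_n\to x_0$ a.s. on the event that $\{x_n\}$ is bounded.

COROLLARY TO THEOREMS 3.1 AND 4.1. Let $\phi$ be regular. The functional $\max\{\phi(F),\int y\,dF+d\}$ has the Robbins–Monro property for every real $d$ if and only if $\phi$ is quasi-convex.

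*Example 5.1.* The average of the upper 10% of responses has the Robbins–Monro property. The average of the middle 80% does not, and neither does a Winsorized mean or the average of the two quartiles. By Theorem 5.2, their failure requires the error distribution to change with $x$.

The corollary concerns the use of a maximum to add a safety constraint, as in Hanson and Russo's dose-finding examples. Among all regular functionals, it identifies those to which any constraint on the mean can be added without losing the property.

*Proof of Theorem 5.1.* A quantile has both properties in (2.3). If $g$ has a monotone density, then $g$ is convex or concave, and by (5.1) $\phi_g$ is concave or convex in mixtures. Theorem 3.1 gives sufficiency.

Now suppose $g$ is not a point mass and is neither convex nor concave. We construct a zigzag in three steps.

*Step 1.* We find one or two disjoint compact intervals $U_i\subset(0,1)$, and increasing affine maps $u_i$ of $[0,1]$ onto $U_i$, with two properties. The measure $g$ has mass outside the $U_i$, and
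$$h(\lambda)=\sum_ig(u_i(\lambda))$$
is neither convex nor concave on $(0,1)$.

If some point has no neighborhood on which $g$ is convex or concave, one small interval around that point will do.

Otherwise $g$ is continuous. Let $S_+$ be the set of points near which $g$ is convex but not affine, and define $S_-$ likewise for concavity. These sets are disjoint and closed in $(0,1)$. Both are nonempty, because convexity and concavity are local properties. So there are points $v_1<v_2$, one from each set, with $g$ affine between them. Take small intervals with $u_1(1/3)=v_1$ and $u_2(2/3)=v_2$. Then $h$ is convex and not affine on one of $[0,2/3]$ and $[1/3,1]$, and concave and not affine on the other.

*Step 2.* We find an affine function $\sigma\lambda+c$ such that $h(\lambda)-\sigma\lambda-c$ strictly alternates in sign at four continuity points of $h$.

Since $h$ is monotone, its continuity points include a triple violating convexity and a triple violating concavity. The slopes of the polygon through these points of the graph are not monotone. After merging consecutive segments of equal slope, some segment has a slope strictly larger, or strictly smaller, than those of both its neighbors. Turn the line through that segment slightly about the segment's midpoint, moving its slope toward theirs. The four endpoints of the three segments then lie alternately above and below the line.

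*Step 3.* Choose continuity points $v<v'$ of $g$ such that $[v,v']\subset(0,1)$ misses the $U_i$ and $g(v')>g(v)$. For large $D$ put
$$\epsilon=-\frac{\sigma(v'-v)}{D\,[g(v')-g(v)]}.$$

Let $G_\lambda$ equal $u_i(\lambda)$ on an interval of length 1, for each $i$. Let it rise linearly from $v+\epsilon\lambda$ to $v'+\epsilon\lambda$ on an interval of length $D$. Lay these intervals end to end in the order of their values, and let $G_\lambda$ be 0 to their left and 1 to their right. This is a distribution function, and it is affine in $\lambda$. By (5.1), as $D\to\infty$,
$$\phi_g(G_\lambda)=c_D-h(\lambda)-\frac D{v'-v}\int_{v+\epsilon\lambda}^{v'+\epsilon\lambda}g(u)\,du=c'_D-[h(\lambda)-\sigma\lambda]+o(1),$$
where $c_D$ and $c'_D$ do not depend on $\lambda$. For large $D$, the four points of Step 2 therefore give strict alternation about a level.

At those four points, $G_\lambda(y)$ is a continuity point of $g$ for almost every $y$. Also $g$ is Lipschitz near 0 and 1. By (5.1) and dominated convergence, the alternation survives convolution with a logistic distribution of small scale. Thus $\phi_g$ has a zigzag, and Theorem 4.1 applies. ∎

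*Proof of Theorem 5.2.* As in Section 3, assume $I$ is compact. On $\mathcal F_+$ we have $T=\phi_{\tilde g}$, where $\tilde g$ is the image of $g$ under $u\mapsto1-u$. Each $K_x$ is the translate by $\beta(x)=T(K_x)$ of a fixed $K$ with $T(K)=0$.

For a path, let $q_u(t)$ be the $u$-quantile of $K_{P_t}$, and put $w_u=q_u-K^{-1}(u)$. Then $|w_u|\le\max|\beta|$, and $z=T(K_{P_t})=\int w_u\,\tilde g(du)$. If $p_t$ is the density of $K_{P_t}$, then
$$w_u'=\frac{u-K_{\xi(t)}(q_u)}{p_t(q_u)},$$
which has the sign of $\beta(\xi)-w_u$.

These derivatives are bounded for $u$ in compact subsets of $(0,1)$, and
$$\int_0^1|w_u'|\,du=\int|K_{P_t}-K_{\xi(t)}|\,dy .$$
So $\int|w_u'|\,\tilde g(du)$ is bounded. By Fubini's theorem,
$$\mathcal E(t)=\tfrac12\int w_u^2\,\tilde g(du)-\int_0^{z}\beta(\pi(s))\,ds$$
is absolutely continuous, and
$$\mathcal E'=\int[w_u-\beta(\xi)]\,w_u'\,\tilde g(du)\le0 .$$

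The value $\mathcal E(0)$ depends continuously on the path. Members of a minimal set return arbitrarily close to themselves, so $\mathcal E$ is constant along them. For almost every $t$, then, $w_u=\beta(\xi)$ for $\tilde g$-almost every $u$. This gives $z=\beta(\xi)$, hence $\xi=\Psi(\delta_\xi)$ and $\xi=x_0$. Lemma 3.1 applies. ∎

*Proof of the corollary.* A maximum of quasi-convex functionals is quasi-convex, so Theorem 3.1 gives sufficiency.

If $\phi$ is not quasi-convex, there are $G_0,G_1,\lambda_1$ and $c$ with
$$\max\{\phi(G_0),\phi(G_1)\}<c<\phi(G_{\lambda_1}).$$
After a small translation of $G_1$, and relabeling if necessary, the mean of $G_\lambda$ is strictly increasing in $\lambda$. Choose $\lambda_2\in(\lambda_1,1)$ with $\phi(G_{\lambda_2})<c$. Choose $d$ so that $c-d$ lies strictly between the means of $G_{\lambda_2}$ and $G_1$. The maximum then lies below, above, below and above $c$ at $0,\lambda_1,\lambda_2,1$. Theorem 4.1 applies. ∎

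## 6. Remarks.

The proof of Theorem 3.1(a) uses only Lemma 2.1, (2.2), (3.1), (3.2), the sign of $\vartheta$, and the quasi-concavity of $\Psi$. It therefore covers the multivariate $(\phi,f)$-process of Hanson and Russo (1986, Section 4) when $f$ is the maximum. One needs regular quasi-convex components, smooth marginal families, a bounded design, and (1.3) for the maximum.

Our theorems do not contain Hanson and Russo's. Their slope conditions keep the process bounded and allow rough families, whereas we assume boundedness and smoothness. Also, the families built in Section 4 are not required to be stochastically ordered. Theorem 5.1 therefore does not say whether a trimmed mean can fail for an ordered family.

For general regular functionals our classification is incomplete. Absence of a zigzag is necessary for the Robbins–Monro property. We have proved it sufficient only for the two classes of Theorem 3.1, which exhaust the zigzag-free $L$-functionals. Geometry suggests that little is left over. In real projective space, the hypersurfaces that a line meets at most twice are essentially the convex ones and the quadrics (Marchaud (1936), Bisztriczky (1976)), and these correspond to parts (a) and (b). We have not proved the analogous statement for level sets of functionals, nor removed the monotonicity of the kernel in (2.4).
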